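# ON THE UNIFORM EFFICIENCY OF ORDER SELECTION IN GAUSSIAN AUTOREGRESSION

Claude

*Autonomous unpublished manuscript*

Shibata (1980, *Annals of Statistics* 8, 147–164) proves that AIC chooses an autoregressive order efficiently for predicting an independent copy of a fixed Gaussian process, under regularity conditions and with largest order $K=o(n^{1/2})$. Kabaila (2002, *Econometric Theory* 18, 913–925) warns that this result is only pointwise. We determine when it holds uniformly on two broad classes of processes, keeping Shibata's loss and normality assumption. We allow any $K\to\infty$ with $K\log^2K=o(n)$, and we require $n$ times Shibata's optimal risk to exceed a bound that diverges more slowly than $n^{1/2}$. In the first class, the spectral density is within a constant factor of that of an ARMA process of bounded order whose inverse autoregressive roots have modulus at most $1-d_n$. If $nd_n\to\infty$ then AIC is uniformly efficient. Otherwise no selection rule is. When $d_n$ is of exact order $1/n$, AIC is uniformly at least as good as BIC, asymptotically, if and only if $K^2\log n=o(n)$. In the second class, the spectral density is bounded below and lies in an $L^p$ ball, $1<p\le2$. Here AIC is uniformly efficient if $K=o(n^{1-1/p})$, and otherwise no rule is.

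## 1. INTRODUCTION

Shibata (1980, 1981) shows that AIC (Akaike information criterion) asymptotically attains the smallest possible loss when the true model has infinitely many parameters. Kabaila (2002) points out that these limits are taken at a fixed data-generating mechanism. In linear regression he exhibits, for every large data length, a mechanism at which BIC (Bayesian information criterion) is preferable. He asks whether AIC is at least as good as BIC throughout the class of mechanisms for which the bias of the largest model diverges. He also notes that the time series result calls for similar caution.

For fixed regressors and known variance, the inequalities of Kneip (1994) give a positive answer up to a factor $1+o(1)$. Divergence of the smallest risk is enough to make Mallows's version of AIC uniformly efficient, whatever the design. We show that autoregression is different. For Gaussian processes and Shibata's loss there is a second obstacle, which remains when the risk diverges and which affects every selection rule. We locate it exactly on two classes of processes. On the first it appears when autoregressive roots may be local to unity. On the second it appears when the largest order $K$ grows too quickly. In particular, on a ball of square-summable autocovariances with spectral density bounded below, Shibata's condition $K=o(n^{1/2})$ is necessary and sufficient for uniform efficiency. For roots local to unity we also answer the time series form of Kabaila's question. The answer is yes precisely when $K^2\log n=o(n)$.

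Shibata's theorem has been extended to non-Gaussian innovations (Karagrigoriou, 1997), to prediction of the observed series (Ing and Wei, 2005), to fractional and noninvertible processes (Poskitt, 2007), and to exact unit roots (Ing, Sin, and Yu, 2012). The closest work is that of Jirak and Köstenberger (2024), who prove sharp oracle inequalities for AIC under general weak dependence. Their efficiency results do not need normality, but they need $K^2=o(n)$. For Gaussian processes our finite-sample bound reaches $K\log^2K=o(n)$, and it involves no mixing or summability condition. The condition $nd_n\to\infty$ is known from the uniform estimation theory for the first-order autoregression (Giraitis and Phillips, 2006). Our counterexamples have nearly canceling roots, a familiar source of difficulty in lag selection (Ng and Perron, 2001).

Section 2 defines the two classes. Section 3 recalls Shibata's limit theorem and replaces it by a bound for each data length. Section 4 contains the uniform comparisons.

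## 2. TWO CLASSES OF DATA-GENERATING MECHANISMS

We write $\int h$ for the average of $h$ over $(-\pi,\pi]$, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Unless otherwise stated, $C$ is an absolute constant that may change from line to line.

Let $\{X_t\}$ be a zero-mean stationary Gaussian process with $EX_tX_{t+j}=\int e^{ij\omega}f(\omega)$. Suppose that the innovation variance $\sigma^2=\exp\int\log f$ is positive. We observe $X_1,\ldots,X_n$. Let $1\le K<n/2$, $N=n-K$, and $X_t(k)=[X_{t-1},\ldots,X_{t-k}]'$. For $0\le k\le K$ let $\hat a(k)$ minimize
$$N^{-1}\sum_{t=K+1}^n\bigl(X_t-a'X_t(k)\bigr)^2,$$
and let $\hat\sigma^2(k)$ be the minimum. Denote by $\hat k$ and $\tilde k$ the smallest minimizers of
$$AIC(k)=N\log\hat\sigma^2(k)+2k,\qquad BIC(k)=N\log\hat\sigma^2(k)+k\log n,$$
respectively. A *rule* is any choice $\bar k\in\{0,\ldots,K\}$ based on the data and, possibly, on independent randomization.

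For nonrandom $a\in\mathbf R^k$ put $q(a)=\sigma^{-2}E(X_t-a'X_t(k))^2-1$. Define
$$Q(k)=q(\hat a(k)),\qquad b_k=\min_{a\in\mathbf R^k}q(a),\qquad L(k)=b_k+k/N.$$
Thus $Q(k)$ is Shibata's loss, the relative excess error in predicting an independent copy of the process, and $L(k)$ is his approximation to it. Let $Q^*$ and $L^*$ be their minima over $0\le k\le K$.

**Assumption A.** $K=K_n\to\infty$ and $K\log^2K=o(n)$.

**Assumption B.** $NL^*\ge\nu_n$, where $\{\nu_n\}$ is a given sequence with $\nu_n\to\infty$ and $\nu_n=o(n^{1/2})$.

Because $L^*\ge b_K$, Assumption B follows from $Nb_K\ge\nu_n$, the analogue of the condition proposed by Kabaila (2002).

Fix $M>1$, an integer $r\ge1$, and numbers $d_n\in(0,1]$. Let $\mathcal R_n$ consist of the spectral densities that satisfy Assumption B and have the form
$$f(\omega)=g(\omega)\frac{|\Theta(e^{i\omega})|^2}{|\Phi(e^{i\omega})|^2},\qquad \Phi(z)=\prod_{j=1}^r(1-\alpha_jz),\qquad|\alpha_j|\le1-d_n. \tag{1}$$
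Here $\Phi$ has real coefficients, $\Theta$ is any nonzero real polynomial of degree at most $r$, and $g$ is any even measurable function with $0<\sup g\le M\inf g$. The function $g$ need not be continuous, and $\Theta$ may vanish on the unit circle.

Fix also $p\in(1,2]$. Let $\mathcal L_n$ consist of the spectral densities that satisfy Assumption B and
$$\Bigl(\int f^p\Bigr)^{1/p}\le M\inf f. \tag{2}$$
For $p=2$ the left side is the $\ell_2$ norm of the autocovariance sequence.

## 3. FROM A POINTWISE LIMIT TO A BOUND FOR EACH DATA LENGTH

In our notation, Shibata (1980) obtains the following result.

**THEOREM 3.1.** *Fix a process whose autoregressive coefficients are absolutely summable, with infinitely many nonzero, and whose autoregressive power series has no zero in the closed unit disc. If $K\to\infty$ and $K=o(n^{1/2})$ then $Q(\hat k)/L^*\to1$ in probability.*

To see how the error in this limit depends on $f$, define
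$$\ell(\omega)=\sup_h\frac{f(\omega)|h(e^{i\omega})|^2}{\int f|h|^2},$$
where $h$ ranges over nonzero complex polynomials of degree less than $K$. This is $f$ divided by its Christoffel function, and $\int\ell=K$. It may be thought of as the leverage of the frequency $\omega$. The Christoffel function plays a similar role for independent observations in Cohen, Davenport, and Leviatan (2013). Put
$$\eta=\inf_{A\ge0}\left\{\frac{A\log^2(3K)}{N}+\int_{\ell>A}\ell\min(1,\ell/N)\right\}.$$
The next theorem, proved in Appendix B, uses neither Assumption A nor Assumption B.

**THEOREM 3.2.** *For every $f$ with $\sigma^2>0$, every $1\le K<n/2$, and every $\delta\in(0,1)$, there is an event $\mathcal E(\delta)$ of probability at least*
$$1-C\left(\frac{\eta^{1/2}}{\delta^2}+\frac1{\delta^4NL^*}\right)$$
*on which, for all $0\le k\le K$,*
$$|Q(k)-L(k)|\le\delta L(k),\qquad L(\hat k)\le(1+\delta)L^*, \tag{3}$$
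$$\bigl|\hat\sigma^2(k)/\sigma^2-(s^2+b_k-b_K-k/N)\bigr|\le\delta L(k). \tag{4}$$
*Here $s^2$ is a random variable that does not depend on $k$, and $s^2\ge1-\delta$ on $\mathcal E(\delta)$.*

Appendix C shows that
$$\eta\le\frac{2MK\log^2(3K)}N+\frac{8M^2r^2}{Nd_n}\quad\text{under (1)},\qquad\qquad \eta\le\frac{(MK)^p}{N^{p-1}}\quad\text{under (2)}. \tag{5}$$
It also shows that $\eta\to0$ under Assumption A for the long memory densities $f=g|1-e^{i\omega}|^{-2\beta}$, with $\beta\in(0,\frac12)$ fixed and $g$ as in (1).

For a fixed process of infinite autoregressive order, $NL^*\to\infty$. So the conclusion of Theorem 3.1 holds under Assumption A for each fixed process of infinite order that has either the form (1) or this long memory form. Every process in Theorem 3.1 is included.

## 4. COMPARISONS UNIFORM IN THE SPACE OF DATA-GENERATING MECHANISMS

Call a rule $\bar k$ *uniformly efficient* on classes $\mathcal C_n$ if
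$$\sup_{f\in\mathcal C_n}P\bigl(Q(\bar k)>(1+\delta)Q^*\bigr)\to0\qquad\text{for every }\delta>0.$$
Say that AIC is *uniformly at least as good as BIC* on $\mathcal C_n$ if
$$\sup_{f\in\mathcal C_n}P\bigl(Q(\hat k)>(1+\delta)Q(\tilde k)\bigr)\to0\qquad\text{for every }\delta>0.$$
Uniform efficiency of AIC implies the second property. We now state our main result.

**THEOREM 4.1.** *Suppose Assumption A holds.*

*(a) If $nd_n\to\infty$ then AIC is uniformly efficient on $\mathcal R_n$.*

*(b) Otherwise no rule is uniformly efficient on $\mathcal R_n$. Indeed, for every $R>1$,*
$$\limsup_{n\to\infty}\ \inf_{\bar k}\ \sup_{f\in\mathcal R_n}P\bigl(Q(\bar k)>R\max(Q^*,L^*)\bigr)>0. \tag{6}$$

*(c) Suppose that $nd_n$ is bounded away from $0$ and $\infty$. Then AIC is uniformly at least as good as BIC on $\mathcal R_n$ if and only if $K^2\log n=o(n)$. When this condition fails, for every $R>1$,*
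$$\limsup_{n\to\infty}\ \sup_{f\in\mathcal R_n}P\bigl(Q(\hat k)>R\,Q(\tilde k)\bigr)>0. \tag{7}$$

**Proof.** Part (a) follows from (3) and (5). Sufficiency in part (c) is proved in Appendix E. For the remaining claims we add a weak, slowly moving level to white noise. The data reveal the size of this level in the observed series, but the best order depends on its stationary variance, which they do not reveal.

Let $m=\min(K,\lfloor N^{1/2}\rfloor)$. Take constants $x_1>x_0>0$ and $w_1>0$, to be chosen later, and put $w_0=w_1x_1/x_0$. For $i=0,1$ let $P_i$ be the law of
$$X_t=Z_t+S_t.$$
Here the $Z_t$ are independent $N(0,1)$ variables, and $\{S_t\}$ is an independent stationary Gaussian first-order autoregression with variance $x_i/m$ and coefficient $(1-w_i/N)^{1/2}$. A subscript $i$ on $q$, $Q$, or $L$ means that it is computed from the spectral density of $P_i$. Appendix D establishes three facts.

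(i) For each fixed $B$, uniformly in $k\le Bm$ and $a\in\mathbf R^k$,
$$m\,q_i(a)=(1+o(1))\bigl[m\|a\|^2+x_i(1-\mathbf 1'a)^2\bigr]+o(1), \tag{8}$$
where $\mathbf 1$ is a vector of ones. Consequently, under $P_i$ and uniformly in $k\le Bm$,
$$m\,b_k=\frac{x_i}{1+kx_i/m}+o(1). \tag{9}$$
Also $b_0\le x_i/m$ and $\sigma^2\to1$.

(ii) Both spectral densities satisfy Assumption B for large $n$. They have the form (1) with $g$ constant, $r=1$, and $w_1/(2N)$ in place of $d_n$.

(iii) There is $c>0$ such that, for large $n$, any event determined by the data and independent randomization that has $P_1$-probability at least $\frac12$ has $P_0$-probability at least $c$.

Pass to a subsequence on which $nd_n$ is bounded. By (ii), both densities eventually belong to $\mathcal R_n$ if $w_1$ is large. By (5), applied with $M=r=1$, we have $\eta\le16/w_1+o(1)$. So, once $\delta$ has been chosen, we can and do choose $w_1$ so large that $P_1(\mathcal E(\delta))\ge\frac34$ for large $n$. From now on $\mathcal E(\delta)$ refers to $P_1$, and $n$ is large.

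*Proof of (6).* Take $\delta=\frac12$, $x_1=20R$, and $x_0=1/(50R^2)$. Let $B_i$ be the event that $Q_i(\bar k)>R\max(Q_i^*,L_i^*)$. We claim that $\mathcal E(\delta)\subset B_0\cup B_1$.

By (9), $mL_1(m)\le2+o(1)$. Hence $\max(Q_1^*,L_1^*)\le4/m$ on $\mathcal E(\delta)$. Suppose that $\mathcal E(\delta)$ occurs and $B_1$ does not. Then $Q_1(\bar k)\le4R/m$, so $\bar k/N\le8R/m$ by (3). Whichever of its two values $m$ takes, $\bar k\le9Rm$.

Now (8) with $i=1$ gives $\mathbf 1'\hat a(\bar k)\ge\frac12$. By the Cauchy–Schwarz inequality, $m\|\hat a(\bar k)\|^2\ge1/(36R)$. Then (8) with $i=0$ gives $mQ_0(\bar k)\ge1/(40R)>Rx_0$. But $Q_0^*$ and $L_0^*$ are at most $x_0/m$, as the order $0$ shows. So $B_0$ occurs, and the claim is proved.

It follows that $P_1(B_1)\ge\frac14$ or $P_1(B_0)\ge\frac12$. In the second case $P_0(B_0)\ge c$ by (iii). This proves (6).

*Proof of (7).* Along a subsequence, $m^2(\log n)/N\to\kappa\in(0,\infty]$. Take $x_1=4$ if $\kappa=\infty$ and $x_1=\kappa^{1/2}/3$ otherwise. Put $v=x_1/m$. Note that $m^2/N\to0$ when $\kappa<\infty$. In both cases, using (9) at $k=m$,
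$$Nv^2\le\tfrac18\log n,\qquad L_1^*\le(1-2\gamma)v$$
for some $\gamma>0$. This constant, and $c_1$ and $C_1$ below, depend only on $\kappa$. We work on $\mathcal E(\delta)$, with $\delta$ small in terms of $\kappa$, and we compute $b_k$ under $P_1$.

First consider AIC. By (3), both $L_1(\hat k)$ and $Q_1(\hat k)$ are at most $(1-\gamma)v$. The first bound and the definition of $m$ give $\hat k\le(x_1+1)m$. The second bound and (8) give $\mathbf 1'\hat a(\hat k)\ge\gamma/3$. As before, we conclude that
$$mQ_0(\hat k)\ge c_1>0. \tag{10}$$

Next consider BIC. We have $b_0-b_k\le kv^2+o(v)$ uniformly in $k$. This follows from (9) when $kv\le1$ and from $b_0\le v$ otherwise. By (4), $\hat\sigma^2(k)\ge\sigma^2/2$ and
$$\hat\sigma^2(0)-\hat\sigma^2(k)\le\sigma^2(kv^2+2k/N+3\delta v).$$
Therefore $BIC(\tilde k)\le BIC(0)$ implies
$$\tilde k\log n\le\tilde k\bigl(\tfrac14\log n+4\bigr)+6\delta Nv,$$
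whence $\tilde k\le2\delta/v$. Thus $b_0-b_{\tilde k}\le3\delta v$. By (3), $Q_1(\tilde k)-b_{\tilde k}\le2\tilde k/N+\delta v$.

The spectral density is at least $1$, so $\|a\|^2\le E(a'X_t(k))^2$ for every $a$. Splitting $\hat a(\tilde k)$ into the best coefficient vector and the estimation error, we obtain
$$\|\hat a(\tilde k)\|^2\le2\sigma^2(b_0-b_{\tilde k})+2\sigma^2\bigl(Q_1(\tilde k)-b_{\tilde k}\bigr)\le C_1\delta/m.$$
For small $\delta$ it follows that $|\mathbf 1'\hat a(\tilde k)|\le1$. By (8),
$$mQ_0(\tilde k)\le C_1\delta+4x_0+o(1).$$
Choose $\delta$ and $x_0$ so small that $C_1\delta+4x_0<c_1/R$. By (10), the event $Q_0(\hat k)>RQ_0(\tilde k)$ has $P_1$-probability at least $\frac34$. Fact (iii) now gives (7). ■

When $K=O(n^{1/2})$, (9) shows that $Nb_K$ is at least a positive multiple of $n^{1/2}$ for both processes. In that range, Theorem 4.1 therefore remains true with Kabaila's condition $Nb_K\ge\nu_n$ in place of Assumption B. Each of the two processes is a stationary invertible ARMA(1,1) process of infinite autoregressive order, so each satisfies Shibata's assumptions.

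**THEOREM 4.2.** *Suppose Assumption A holds. If $K=o(n^{1-1/p})$ then AIC is uniformly efficient on $\mathcal L_n$. Otherwise (6) holds with $\mathcal L_n$ in place of $\mathcal R_n$, and no rule is uniformly efficient on $\mathcal L_n$.*

**Proof.** The first claim follows from (3) and (5). If the condition fails then, because $p\le2$, the ratio $N^{1-1/p}/m$ is bounded along a subsequence. The spectral density of $P_i$ is $f_i=1+(x_i/m)J$, where $J$ is a Poisson kernel with $\int J=1$ and $J\le4N/w_i$. Hence $f_i\ge1$ and
$$\Bigl(\int f_i^p\Bigr)^{1/p}\le1+\frac{x_1}m\Bigl(\frac{4N}{w_1}\Bigr)^{1-1/p}.$$
For large $w_1$ this is at most $M$. Both densities then lie in $\mathcal L_n$, and the proof of (6) applies. ■

## 5. DISCUSSION

Kabaila's caution about the time series result is justified, for a reason that has no counterpart with fixed regressors. Divergence of the bias does not make AIC uniformly efficient, or even uniformly as good as BIC. On the two classes studied here, however, AIC is uniformly efficient whenever any rule is.

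The results depend on normality and on Shibata's loss. The counterexamples exploit the difference between the observed series and an independent copy. We make no claim about the same-realization loss of Ing and Wei (2005).

Three questions remain. We do not know whether Assumption A can be weakened to $K\to\infty$ and $K=o(n)$. We have not found the threshold in Theorem 4.2 for $p>2$. We also do not know whether $K^2\log n=o(n)$ is still sufficient in Theorem 4.1(c) when $nd_n\to0$.

## APPENDIX A

This Appendix contains two moment bounds. Here and in Appendices B and E we rescale so that $\sigma=1$. Sums over time run from $K+1$ to $n$.

Let $\phi_t=[\phi_{t1},\ldots,\phi_{tK}]'$ be the Gram–Schmidt orthonormalization of $X_{t-1},\ldots,X_{t-K}$. Then $\ell$ is the trace of the spectral density matrix of $\{\phi_t\}$. Write
$$X_t=\theta'\phi_t+\zeta_t+\varepsilon_t,$$
where $\varepsilon_t$ is the innovation and $\zeta_t$ is a linear function of the past that is uncorrelated with $\phi_t$. For $u\in\mathbf R^K$, let $u_{\le k}$ and $u_{>k}$ retain the indicated coordinates and set the others to zero. We identify $u_{\le k}$ with a vector in $\mathbf R^k$ when convenient. Then $E\zeta_t^2=b_K$ and $b_k=b_K+\|\theta_{>k}\|^2$. Define
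$$G=\frac1N\sum\phi_t\phi_t',\qquad\xi=\frac1N\sum\phi_t\varepsilon_t,\qquad\rho=\frac1N\sum\phi_t\zeta_t,\qquad s^2=\frac1N\sum(\varepsilon_t+\zeta_t)^2,$$
and let $G_k$ be the leading $k\times k$ block of $G$.

For $h\ge0$ let $T(h)$ be the $N\times N$ covariance matrix with spectral density $h$. It is monotone in $h$ and satisfies
$$\|T(h)\|\le\sup h,\qquad\operatorname{tr}T(h)=N\int h,\qquad\|T(h)\|_F^2\le N\int h^2.$$
Put $\Lambda=\|T(\ell)\|/N$. We use three standard facts.

First, jointly Gaussian centered vectors $u,v$ with covariance matrices $\Sigma_u,\Sigma_v$ satisfy
$$\operatorname{Var}(u'v)\le2\operatorname{tr}(\Sigma_u\Sigma_v). \tag{A.1}$$
Indeed, if $u=B_1z$ and $v=B_2z$ with $z$ standard normal, the variance is at most $2\|B_1'B_2\|_F^2$.

Second, a centered Gaussian $K\times K$ matrix $Z$ satisfies (Tropp, 2015, Theorem 4.1.1)
$$E\|Z\|\le\bigl[2\log(2K)\max(\|EZZ'\|,\|EZ'Z\|)\bigr]^{1/2}. \tag{A.2}$$

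Third, a polynomial $Y$ of degree at most four in Gaussian variables satisfies (Janson, 1997, Chapter 5)
$$EY^4\le C(EY^2)^2. \tag{A.3}$$

**LEMMA A.1.** *If $\eta<1$ then $K/N\le\Lambda\le3\eta^{1/2}$, $E\|\rho\|^2\le2\Lambda b_K$, and $E\|G-I\|\le C\eta^{1/2}$.*

**Proof.** Fix $A$ such that the expression defining $\eta$ is less than $1$. It suffices to prove the bounds with $\eta$ replaced by the value of that expression. Put $a=A/N\le\eta$.

Split $\phi_t$ into its spectral components on the symmetric sets $\{\ell\le A\}$ and $\{\ell>A\}$. Let $U_1,U_2$ be the corresponding $N\times K$ data matrices divided by $N^{1/2}$, so that $G=(U_1+U_2)'(U_1+U_2)$. The matrices $H_i=EU_iU_i'$ are
$$H_1=T(\ell1_{\{\ell\le A\}})/N,\qquad H_2=T(\ell1_{\{\ell>A\}})/N.$$
They satisfy
$$\|H_1\|\le a,\qquad\operatorname{tr}(H_1H_2)\le a\int_{\ell>A}\ell\le\eta,$$
$$\|H_2\|_F\le\Bigl(\frac1N\int_{A<\ell\le N}\ell^2\Bigr)^{1/2}+\int_{\ell>N}\ell\le2\eta^{1/2}.$$
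The matrix $H_1+H_2$ has trace $K$ and norm $\Lambda$, which gives the first claim. Applying (A.1) to each coordinate of $\rho$ gives the second.

Applied entry by entry, (A.1) also gives
$$E\|U_i'U_j-EU_i'U_j\|_F^2\le2\operatorname{tr}(H_iH_j). \tag{A.4}$$
It remains to bound $D=E\|U_1'U_1-EU_1'U_1\|$ when $a>0$. We adapt the symmetrization argument of Rudelson (1999).

Let $U,V$ be independent copies of $U_1$. The matrices $(U\pm V)/\sqrt2$ are also independent copies. Jensen's inequality therefore gives $D\le E\|U'V+V'U\|\le2E\|U'V\|$. We apply (A.2) conditionally on $V$. One of the two conditional variance matrices is $V'H_1V$, whose expected norm is at most $aE\|V\|^2\le a(1+D)$. The other is
$$E(U'VV'U\mid V)=\int F_1Y,\qquad Y(\omega)=\frac1N\Bigl\|\sum_te^{it\omega}V_t\Bigr\|^2.$$
Here the $V_t$ are the rows of $V$, and $F_1$ is the spectral density matrix of the first component of $\phi_t$.

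For each $\omega$, $Y(\omega)$ is a nonnegative Gaussian quadratic form with mean at most $\|H_1\|\le a$. By convexity $E\exp(Y/(4a))\le\sqrt2$, so that $E(Y-4a\log K)_+\le6a/K$. Since $\int F_1\le I$ and $\int\operatorname{tr}F_1\le K$,
$$E\Bigl\|\int F_1Y\Bigr\|\le4a\log K+6a.$$
Thus (A.2) yields $D\le C[\eta(1+D)]^{1/2}$, and hence $D\le C\eta^{1/2}$. ■

**LEMMA A.2.** *Suppose $NL^*\ge1$. Except with probability $C(1+\Lambda)^2/(\delta^4NL^*)$, for all $k\le K$,*
$$\bigl|N\|\xi_{\le k}\|^2-\operatorname{tr}G_k\bigr|\le\delta\max(k,NL^*),\qquad|\theta_{>k}'\xi|\le\delta L(k).$$

**Proof.** Fix $k$ and put $y_t=(\phi_t)_{\le k}$ and $W_t=\sum_{K<j<t}y_j\varepsilon_j$. Then
$$\Delta_k=N\|\xi_{\le k}\|^2-\operatorname{tr}G_k=\frac1N\sum\|y_t\|^2(\varepsilon_t^2-1)+\frac2N\sum(y_t'W_t)\varepsilon_t.$$
Both sums have martingale difference terms. The first part has second moment at most $6k^2/N\le6k$. The second has second moment $4N^{-2}\sum E(y_t'W_t)^2$.

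Fix $t$. Write each variable in $W_t$ as its regression on the standard normal vector $y_t$ plus a remainder independent of $y_t$. Derivatives below are with respect to $y_t$. Integration by parts twice gives Stein's second-order identity (see Bellec and Zhang, 2021),
$$E(y_t'W_t-\operatorname{div}W_t)^2=E\|W_t\|^2+E\operatorname{tr}\bigl[(\nabla W_t)^2\bigr].$$
Each coordinate of $W_t$ is a centered quadratic form in independent standard normal variables. The expected squared norm of the full gradient of such a form is twice its variance. So the right side is at most $3E\|W_t\|^2\le3Nk$. Moreover,
$$\operatorname{div}W_t=\sum_{K<j<t}\varepsilon_jE(y_j'y_t)+\sum_{K<j<t}y_j'E(y_t\varepsilon_j).$$

The matrix with entries $E(y_j'y_t)$ is nonnegative definite, has trace $Nk$, and is dominated by $T(\ell)$. Hence the second moments of the first sum, added over $t$, total at most $\Lambda N^2k$. The second sum has $L^2$ norm at most $\sum_j\|E(y_t\varepsilon_j)\|$, which is at most $(Nk)^{1/2}$ by Bessel's inequality. We conclude that $E\Delta_k^2\le C(1+\Lambda)k$.

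Also $E(\theta_{>k}'\xi)^2\le L(k)/N$, and $NL(k)\ge\max(k,NL^*)$. By (A.3) and Markov's inequality, the probability that either bound fails at $k$ is at most
$$C(1+\Lambda)^2\delta^{-4}\max(k,NL^*)^{-2}.$$
Summing over $k$ completes the proof. ■

## APPENDIX B

Here we prove Theorem 3.2. Put
$$z_k=\bigl(\xi+\rho+(G-I)\theta_{>k}\bigr)_{\le k}.$$
In the coordinates $\phi_t$, the least squares estimate of order $k$ is $\hat\theta(k)=\theta_{\le k}+G_k^{-1}z_k$. Therefore
$$Q(k)=b_K+\|\hat\theta(k)-\theta\|^2=b_k+\|G_k^{-1}z_k\|^2, \tag{B.1}$$
$$\hat\sigma^2(k)=s^2+2\theta_{>k}'(\xi+\rho)+\theta_{>k}'G\theta_{>k}-z_k'G_k^{-1}z_k. \tag{B.2}$$

It suffices to prove the conclusions with $C\delta$ in place of $\delta$, for $\delta$ below a small absolute constant. We may assume that $3\eta^{1/2}\le\delta$ and $NL^*\ge1$, since otherwise the probability bound is trivial. In particular $K/N\le\delta$.

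Consider the event on which the bounds of Lemma A.2 hold, together with
$$\|G-I\|\le\delta,\qquad\|\rho\|^2\le\delta^2b_K,\qquad\Bigl|\frac1N\sum\varepsilon_t^2-1\Bigr|\le\delta,$$
$$\frac1N\sum\zeta_t^2\le\frac{\delta^2b_KN}K,\qquad\frac1N\sum(2\varepsilon_t\zeta_t+\zeta_t^2)\ge-\delta.$$
The last inequality fails with probability at most $e^{-N\delta/2}\le2/(N\delta)$, because $\exp(-\sum\varepsilon_t\zeta_t-\frac12\sum\zeta_t^2)$ has mean one. The other four are handled by Lemma A.1 and the inequalities of Markov and Chebyshev. Since $1/N\le K/N\le3\eta^{1/2}$, the event has the required probability. On it,
$$1-2\delta\le s^2\le1+3\delta+2\delta b_KN/K. \tag{B.3}$$

On the same event, $\|z_k-\xi_{\le k}\|\le2\delta b_k^{1/2}$, and $\|\xi_{\le k}\|^2$ is within $2\delta L(k)$ of $k/N$. So both $\|G_k^{-1}z_k\|^2$ and $z_k'G_k^{-1}z_k$ are within $C\delta L(k)$ of $k/N$. Substitution in (B.1) and (B.2) gives the first part of (3), and (4).

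Let $k^*$ minimize $L$ and put $y=2(k^*-\hat k)/N$, so that $|y|\le2K/N\le2\delta$. The inequality $AIC(\hat k)\le AIC(k^*)$ says that $\hat\sigma^2(\hat k)\le\hat\sigma^2(k^*)e^y$. By (4),
$$L(\hat k)-L^*\le\bigl[\hat\sigma^2(k^*)(e^y-1)-y\bigr]+C\delta L(\hat k).$$
We bound the bracket in three cases.

- If $y>0$ then $y\le2L^*$ and $\hat\sigma^2(k^*)\le s^2+2L^*$. By (B.3) the bracket is at most $C(\delta y+\delta b_K+yL^*)\le C\delta L^*$.
- If $y\le0$ and $L^*\ge1$, the bracket is at most $|y|\le2\delta L^*$.
- If $y\le0$ and $L^*<1$, then $\hat\sigma^2(k^*)\ge1-C\delta$. The bracket is at most $C\delta|y|\le C\delta L(\hat k)$.

In every case $L(\hat k)\le(1+C\delta)L^*$. ■

## APPENDIX C

This Appendix verifies the bounds on $\eta$ stated in Section 3.

Suppose that (1) holds, and set $\alpha_j=0$ for $r<j\le K+r$. The Takenaka–Malmquist functions
$$\frac{(1-|\alpha_j|^2)^{1/2}}{1-\alpha_jz}\prod_{l<j}\frac{z-\bar\alpha_l}{1-\alpha_lz},\qquad j=1,\ldots,K+r,$$
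are orthonormal on the unit circle. They span the functions $h/\Phi$ with $\deg h<K+r$. This space contains $h\Theta/\Phi$ whenever $\deg h<K$. By the Cauchy–Schwarz inequality,
$$\ell\le M(K+J),\qquad J(\omega)=\sum_{j=1}^r\frac{1-|\alpha_j|^2}{|1-\alpha_je^{i\omega}|^2}\le\frac{2r}{d_n}. \tag{C.1}$$
Take $A=2MK$. Where $\ell>A$ we have $\ell\le2MJ$. Since $\int J=r$, we have $\int J^2\le2r^2/d_n$, and the first bound in (5) follows. The argument also allows $M=1$.

Suppose that (2) holds. Then $\ell\le Kf/\inf f$. Take $A=0$ and use $\min(1,x)\le x^{p-1}$ to obtain the second bound in (5).

Finally let $f=g|1-e^{i\omega}|^{-2\beta}$, and allow $C$ to depend on $M$ and $\beta$. The de la Vallée Poussin kernel $V$ reproduces trigonometric polynomials of degree at most $K$, and $|V(u)|\le CK/(1+K^2u^2)$ for $|u|\le\pi$. The Cauchy–Schwarz inequality gives
$$\ell(\omega)\le f(\omega)\int\frac{|V(\cdot)|^2}{f(\omega-\cdot)}\le CK\bigl(1+(K|\omega|)^{-2\beta}\bigr).$$
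By Assumption A we can choose $A$ with $A/K\to\infty$ and $A\log^2(3K)/N\to0$. Then $\ell>A$ only where $K|\omega|=o(1)$, and so $\int_{\ell>A}\ell\to0$. ■

## APPENDIX D

We now establish facts (i)–(iii) in the proof of Theorem 4.1. Write $v_i=x_i/m$ and $\alpha_i=(1-w_i/N)^{1/2}$, so that
$$w_i/(2N)\le1-\alpha_i\le w_i/N.$$
The spectral density of $P_i$ is $f_i=1+v_i(1-\alpha_i^2)|1-\alpha_ie^{i\omega}|^{-2}$.

(i) Since $f_i\ge1$, we have $\sigma^2\ge1$ and $b_0\le v_i$. Predicting $X_t$ by the mean of its $j$ predecessors shows that
$$\sigma^2\le1+1/j+2v_ijw_i/N.$$
With $j=\lceil N^{3/4}\rceil$ this gives $\sigma^2=1+o(1/m)$.

At lags up to $Bm$, the autocovariances of $\{S_t\}$ equal $v_i+O(1/N)$. Also $(1+\sum|a_j|)^2\le2+2Bm\|a\|^2$. Hence
$$E(X_t-a'X_t(k))^2=1+\|a\|^2+v_i(1-\mathbf 1'a)^2+O\bigl((1+m\|a\|^2)/N\bigr).$$
This proves (8). The minimum of $\|a\|^2+v_i(1-\mathbf 1'a)^2$ over $\mathbf R^k$ is $v_i/(1+kv_i)$, which gives (9).

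(ii) By (9), $NL_i(k)\ge Nb_m$ is at least a positive multiple of $N/m\ge N^{1/2}$ for $k\le m$. An order $k>m$ is available only if $m=\lfloor N^{1/2}\rfloor$, and then $NL_i(k)\ge k\ge N^{1/2}$. So Assumption B holds for large $n$. The form (1) follows by factoring the positive trigonometric polynomial $f_i|1-\alpha_ie^{i\omega}|^2$, which has degree one.

(iii) The process $\{S_t\}$ has the same innovation variance $v_1w_1/N$ under both laws. The Kullback–Leibler divergence of the law of $(S_1,\ldots,S_n)$ under $P_1$ from its law under $P_0$ is therefore
$$\frac12\Bigl(\frac{x_1}{x_0}-1-\log\frac{x_1}{x_0}\Bigr)+\frac{(n-1)N(\alpha_1-\alpha_0)^2}{2w_1}.$$
This is bounded by a constant $D$, because $0\le\alpha_1-\alpha_0\le w_0/N$. Adding noise or randomization does not increase the divergence. So any event $B$ of the kind considered satisfies
$$P_1(B)\log\bigl(1/P_0(B)\bigr)\le D+\log2.$$
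We may take $c=e^{-2D}/4$. ■

## APPENDIX E

It remains to prove sufficiency in Theorem 4.1(c). Suppose that $K^2\log n=o(n)$ and that $nd_n$ is bounded away from zero. Take any sequence $f=f_n\in\mathcal R_n$. We must show that $Q(\hat k)\le(1+o_p(1))Q(\tilde k)$. Constants may now depend on $M$, $r$, and $\inf_nnd_n$. By (C.1), $\ell\le C_0N$ for some $C_0\ge1$, so $\Lambda\le C_0$.

**LEMMA E.1.** *$\|G\|$ and $\|G^{-1}\|$ are bounded in probability.*

**Proof.** Identify $\mathbf R^K$ with the real lag polynomials of degree less than $K$. Those divisible by $\Phi$ form a subspace of codimension at most $r$. The spectral densities of an orthonormal basis of this subspace add up to at most $M(K+r)$, by the argument for (C.1).

Extend this basis to an orthonormal basis of $\mathbf R^K$. As in (A.4), the rows of $G-I$ belonging to the subspace have expected squared Frobenius norm at most $2MK(K+r)/N\to0$. It is therefore enough to consider the remaining diagonal block $G_*$. This has at most $r$ rows, and $E\operatorname{tr}G_*\le r$.

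For a fixed unit vector $u$, the spectral density $h$ of $u'\phi_t$ satisfies $\int h=1$ and $h\le C_0N$. Let $\tau$ be the $r$th elementary symmetric function of the eigenvalues of $T(h)/N$. For $\lambda>0$,
$$P(u'Gu\le\lambda)\le e\,Ee^{-u'Gu/\lambda}=e\det\Bigl(I+\frac{2T(h)}{\lambda N}\Bigr)^{-1/2}\le e\lambda^{r/2}\tau^{-1/2}.$$

We bound $\tau$ from below. Draw $\omega_1,\ldots,\omega_r$ independently from the density $h/(2\pi)$. By the Cauchy–Binet formula, $r!\,\tau$ is the expected Gram determinant of the $r$ vectors $N^{-1/2}(e^{it\omega_j})_{t=1}^N$. With probability at least $\frac12$, all circular distances between the frequencies exceed $1/(C_0r^2N)$.

For frequencies separated in this way, the determinant is bounded away from zero for large $N$. Otherwise, take a sequence on which it tends to zero and on which each signed circular difference, multiplied by $N$, converges in $[-\infty,\infty]$. The Gram matrices converge to a block diagonal matrix. Each block is the Gram matrix of distinct exponentials in $L^2[0,1]$ and so is nonsingular, a contradiction. Thus $P(u'Gu\le\lambda)\le C\lambda^{r/2}$.

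Let $\lambda<1<B$. The unit sphere of the block $G_*$ has a $(\lambda/(4B))^{1/2}$-net with at most $C(B/\lambda)^{(r-1)/2}$ points. If $\|G_*\|\le B$ and $G_*$ has an eigenvalue below $\lambda/4$, then $u'Gu\le\lambda$ at some point of the net. Hence
$$P\bigl(\|G_*^{-1}\|>4/\lambda\bigr)\le r/B+CB^{(r-1)/2}\lambda^{1/2}.$$
Choose $B$ large and then $\lambda$ small. ■

The heavier penalty gives $\tilde k\le\hat k$ when $\log n>2$ (Kabaila, 2002, Lemma D.1). Choose $\delta_n\to0$ such that $K^2(\log n)/(N\delta_n)\to0$. We consider two events separately.

*The event $b_{\tilde k}>\delta_n/K$.* Put $u=\hat\theta(\hat k)-\hat\theta(\tilde k)$. Orthogonality of least squares residuals and the inequality $BIC(\tilde k)\le BIC(\hat k)$ give
$$u'Gu=\hat\sigma^2(\tilde k)-\hat\sigma^2(\hat k)\le\hat\sigma^2(\tilde k)K(\log n)/N.$$
Uniformly in $k$, we have $\hat\sigma^2(k)\le2s^2+2\|G\|b_k=O_p(1)(1+b_k)$. By Lemma E.1 and the choice of $\delta_n$, it follows that $\|u\|^2\le o_p(1)b_{\tilde k}\le o_p(1)Q(\tilde k)$ on this event. By (B.1), $Q(\hat k)^{1/2}\le Q(\tilde k)^{1/2}+\|u\|$, which is the required bound.

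*The event $b_{\tilde k}\le\delta_n/K$.* Let $j\le K$ be the least order with $b_j\le\delta_n/K$. If there is none, the event is empty. On the event, $j\le\tilde k\le\hat k$.

We first show that the regressors beyond order $j$ are almost white noise. Let $\tilde\varepsilon_t$ be the error of the best prediction of $X_t$ from $X_{t+1},X_{t+2},\ldots$. By time reversibility, the $\tilde\varepsilon_t$ are independent $N(0,1)$ variables. The variable $\phi_{ti}$ is the normalized residual of $X_{t-i}$ on its $i-1$ successors. So, for $j<i\le K$,
$$E(\phi_{ti}-\tilde\varepsilon_{t-i})^2=2-2(1+b_{i-1})^{-1/2}\le b_{i-1}\le\delta_n/K.$$
Thus $(\phi_t)_{>j}$ is a vector of lags of white noise plus a remainder with mean squared norm at most $\delta_n$.

Apply (A.1) to the white noise and the Cauchy–Schwarz inequality to the remainder. With $\Pi$ denoting projection on the coordinates beyond $j$, we obtain
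$$\|(G-I)\Pi\|=O_p\bigl(KN^{-1/2}+\delta_n^{1/2}\bigr)=o_p(1),\qquad\|\rho_{>j}\|^2\le o_p(1)b_K.$$
Also $\|\rho\|^2\le\|G\|N^{-1}\sum\zeta_t^2\le O_p(1)b_K$.

All order terms below are uniform in $j\le k\le K$. We have $G_k=\operatorname{diag}(G_j,I)+o_p(1)$. By Lemma A.2,
$$\|\xi_{\le k}-\xi_{\le j}\|^2=(k-j)/N+o_p(L(k)),\qquad\theta_{>k}'\xi=o_p(L(k)).$$
The vector $z=(\xi+\rho)_{\le j}$ does not depend on $k$, and $\|z\|^2=O_p(L(k))$. Furthermore,
$$z_k=z+\xi_{\le k}-\xi_{\le j}+o_p\bigl(L(k)^{1/2}\bigr).$$
Substituting in (B.1) and (B.2), we find random variables $D_1,D_2$, not depending on $k$, such that
$$Q(k)=D_1+L(k)+o_p(L(k)),\qquad\hat\sigma^2(k)=D_2+L(k)-2k/N+o_p(L(k)). \tag{E.1}$$

In this range $L(k)\to0$ and $s^2\to1$ in probability, so $\hat\sigma^2(k)=1+o_p(1)$. The inequality $AIC(\hat k)\le AIC(\tilde k)$ therefore gives
$$\hat\sigma^2(\hat k)-\hat\sigma^2(\tilde k)\le-(2+o_p(1))(\hat k-\tilde k)/N.$$
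By (E.1), $L(\hat k)\le(1+o_p(1))L(\tilde k)$, and then
$$Q(\hat k)\le Q(\tilde k)+o_p(L(\tilde k)).$$

Finally, (B.1) and Lemma E.1 give $\|\xi_{\le k}\|^2\le2\|z_k\|^2+O_p(1)b_k\le O_p(1)Q(k)$. On the other hand, Lemma A.2 gives
$$\|\xi_{\le k}\|^2\ge\frac{k}{N\|G^{-1}\|}-o_p(L(k)).$$
Together with $b_k\le Q(k)$, these bounds show that $L(k)\le O_p(1)Q(k)$. Hence $Q(\hat k)\le(1+o_p(1))Q(\tilde k)$ on this event too. ■
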